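# Extreme $L^p$-quantiles under mixing: A short proof of asymptotic normality, and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L^p$-quantiles are risk measures that interpolate between quantiles and expectiles. Daouia, Girard and Stupfler stated a central limit theorem for their empirical versions at intermediate levels, for heavy-tailed $\phi$-mixing data. We give a short proof, based on the sign of the estimating equation and one inequality for characteristic functions. It covers stationary, positive quadrant dependent sequences with summable maximal correlations, a tail index $\gamma<1/[2(p-1)]$ and a finite moment of order $2(p-1)$, under the original tail regularity and bias conditions. One point of the original statement has to be corrected: the factor by which dependence inflates the variance need not converge, even for a 1-dependent sequence. We prove asymptotic normality with the exact, bounded factor, and show that the original conclusion holds if and only if this factor converges. The companion theorem on extrapolation, with its additional second-order and bias conditions, is proved as originally stated.

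*Keywords:* asymptotic normality; expectiles; extrapolation; heavy tails; $L^p$-quantiles; maximal correlation; mixing

## 1. Introduction

The risk carried by a loss variable $X$ is often measured by minimizing an asymmetric expected loss. For $p>1$ and $\tau\in(0,1)$, the $L^p$-quantile of Chen [5] is
$$q_\tau(p)=\arg\min_{q\in\mathbb R}\mathbb E\big(\eta_\tau(X-q;p)-\eta_\tau(X;p)\big),\qquad \eta_\tau(x;p)=|\tau-\mathbb 1_{\{x\le0\}}|\,|x|^p .$$
The choice $p=2$ gives expectiles, and $p=1$ corresponds to the ordinary quantile $q_\tau(1)$. When $p>1$ and $\mathbb E|X|^{p-1}<\infty$, differentiation shows that $q_\tau(p)$ is the only zero of the continuous, strictly decreasing function
$$x\mapsto\mathbb E\big[\tau(X-x)_+^{p-1}-(1-\tau)(x-X)_+^{p-1}\big].\tag{1}$$
Replacing the law of $X$ by the empirical distribution of $X_1,\dots,X_n$ gives the estimator $\widehat q_\tau(p)$.

The main theorem of Daouia, Girard and Stupfler [6, Theorem 1] concerns intermediate levels, where $\tau_n\uparrow1$ and $n(1-\tau_n)\to\infty$. For heavy-tailed, $\phi$-mixing and positive quadrant dependent data, it asserts that there is $\sigma^2\ge0$ such that
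$$Z_n:=\sqrt{n(1-\tau_n)}\left(\frac{\widehat q_{\tau_n}(p)}{q_{\tau_n}(p)}-1\right)\xrightarrow{d}\mathcal N\big(0,\gamma^2V(\gamma;p)(1+\sigma^2)\big),\tag{2}$$
where $\gamma$ is the tail index and
$$V(\gamma;p)=\frac{\Gamma(2p-1)\,\Gamma(\gamma^{-1}-2p+2)}{\Gamma(p)\,\Gamma(\gamma^{-1}-p+1)} .$$
The argument in [6] expands the empirical loss and then appeals to a convexity lemma for random minimizers and to Utev's central limit theorem for mixing arrays [17].

Later work has treated related settings. Davison, Padoan and Stupfler [8] handle $p=2$ for $\beta$-mixing series, with big-block and small-block conditions and an assumed tail copula at every lag. Girard, Stupfler and Usseglio-Carleve [10] study kernel regression for general $p$ with independent data, and Daouia, Stupfler and Usseglio-Carleve [7] study conditional expectiles of $\alpha$-mixing data. The last two papers use the observation of Jones [13] that these risk measures are quantiles of a transformed distribution.

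Our purpose is to give a short proof for every $p>1$. It has three steps.

1. The event $\{Z_n\le t\}$ says exactly that one sum is nonpositive. This classical device of Huber [11] is equivalent to the inversion used in [7, 10], and it removes the loss expansion and the convexity lemma.
2. The mean of that sum is found by subtracting a multiple of the equation satisfied by $q_{\tau_n}(p)$. The main terms cancel, so no second-order expansion of $q_\tau(p)$ is needed. A single calculation covers all $p>1$ and both tail conditions of [6].
3. The distance between the characteristic function of a partial sum and its Gaussian counterpart is almost subadditive in the number of terms. This gives asymptotic normality in a few lines, without gaps between blocks, growing block lengths or truncation, and without quoting any central limit theorem.

The third step adapts Newman's fixed-block argument for associated variables [15], with a telescoping device familiar from Rio [16]. Its conclusion is not new: for our arrays it is contained in Utev's theorem (see [4, Theorem 6.4]). What we contribute there is the short derivation.

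We must also point out that **(2) is false as stated in [6]**, because its hypotheses do not force a limit $\sigma^2$ to exist (Proposition 3). Under hypotheses weaker than those of [6], we prove (2) with $\sigma^2$ replaced by an explicit bounded sequence $\sigma_n^2\ge0$. We then show that (2) itself holds precisely when $\sigma_n^2$ converges. Every valid case of the original theorem is therefore covered, including its statement for independent data. The extrapolation theorem [6, Theorem 2] needs no correction, and we prove it too.

Section 2 contains the two facts about population $L^p$-quantiles that we need. Section 3 states the results on estimation at intermediate and extreme levels. Proofs are in Appendix A, and the lemma behind the third step is in Appendix B.

## 2. Population $L^p$-quantiles in the tail

As in [6], the distribution function $F$ of $X$ is continuous throughout. We write $\overline F=1-F$, $X_-=\max(-X,0)$, and
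$$a=p-1,\qquad\alpha=1/\gamma,\qquad L(x)=x^{\alpha}\overline F(x).$$
The tail conditions of [6] can be expressed as follows, with $\gamma>0$.

$\mathcal C_1(\gamma)$ For every $\lambda>0$, $L(\lambda x)/L(x)\to1$ as $x\to\infty$.

$\mathcal H_1(\gamma)$ For large $x$, $L(x)=c(x)\exp\big(\int_{x_0}^x\Delta(u)\,du/u\big)$. Here $c$ is differentiable, $\Delta$ is measurable, and $c(x)\to c_\infty>0$, $xc'(x)\to0$, $\Delta(x)\to0$ as $x\to\infty$.

$\mathcal C_2(\gamma,\rho,A)$ The parameter $\rho$ is nonpositive, the function $A$ has constant sign and tends to $0$ at infinity, and for every $\lambda>0$,
$$\lim_{x\to\infty}\frac{L(\lambda x)/L(x)-1}{A(1/\overline F(x))}=\frac{\lambda^{\rho/\gamma}-1}{\gamma\rho}\qquad(\gamma^{-2}\log\lambda\ \text{ if }\rho=0).$$

Each of the last two conditions implies the first. For $x>0$ and $0<s<\alpha$, set
$$M_s(x)=\mathbb E(X/x-1)_+^s,\qquad m_s=\int_1^\infty s(u-1)^{s-1}u^{-\alpha}\,du=\frac{\Gamma(s+1)\Gamma(\alpha-s)}{\Gamma(\alpha)} .$$
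When $2a<\alpha$, we have $V(\gamma;p)=m_{2a}/m_a$. Our first statement is essentially [6, Proposition 1], and we include its short proof.

**Proposition 1.** *Assume that $p>1$, that $\mathcal C_1(\gamma)$ holds with $\gamma<1/(p-1)$, and that $\mathbb E(X_-^{p-1})<\infty$. Then $M_s(x)\sim m_s\overline F(x)$ as $x\to\infty$, for $0<s<\alpha$. Moreover, as $\tau\uparrow1$,*
$$q_\tau(p)\to\infty\qquad\text{and}\qquad\overline F(q_\tau(p))\sim(1-\tau)/m_a .$$

Given levels $\tau_n$, we abbreviate
$$\theta_n=1-\tau_n,\qquad k_n=n\theta_n,\qquad q_n=q_{\tau_n}(p),\qquad\psi_n(y)=(y-1)_+^a-\theta_n|y-1|^a .$$
For $x>0$ and $\tau=\tau_n$, the function (1) equals $x^a\,\mathbb E\psi_n(X/x)$. The next result describes it near its zero.

**Proposition 2.** *In addition to the conditions of Proposition 1, assume that:*

- *$\tau_n\uparrow1$ and $k_n\to\infty$;*
- *either $\mathcal H_1(\gamma)$ holds, or $\mathcal C_2(\gamma,\rho,A)$ holds with $\sqrt{k_n}\,A(1/\theta_n)=O(1)$.*

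*Then, for every $t\in\mathbb R$ and with $\lambda_n=1+t/\sqrt{k_n}$,*
$$\frac n{\sqrt{k_n}}\,\mathbb E\,\psi_n\!\left(\frac X{\lambda_nq_n}\right)\to-\frac t\gamma .$$

## 3. Estimating high $L^p$-quantiles

Let $(X_1,X_2,\dots)$ be strictly stationary with marginal distribution $F$. Its maximal correlation, or $\rho$-mixing, coefficient $r(h)$ is the supremum of $|\mathrm{Corr}(W,W')|$ over all $j\ge1$ and all nondegenerate square-integrable $W$ and $W'$, measurable with respect to $\sigma(X_1,\dots,X_j)$ and $\sigma(X_{j+h},X_{j+h+1},\dots)$ respectively. We work under the following condition.

$\mathcal S(r)$ The sum $K=\sum_{h\ge1}r(h)$ is finite, and each pair $(X_1,X_{1+h})$ is positive quadrant dependent, that is, $\mathbb P(X_1>x,X_{1+h}>y)\ge\overline F(x)\overline F(y)$ for all $x,y$.

The assumption in [6] is positive quadrant dependence together with $\sum_h\sqrt{\phi(h)}<\infty$, where $\phi(h)$ is the $\phi$-mixing coefficient. It implies $\mathcal S(r)$, by Ibragimov's inequality $r(h)\le2\sqrt{\phi(h)}$ (see [3, 12]).

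### 3.1. Intermediate levels

For $n$ large enough that $q_n>0$, put
$$U_{n,i}=(X_i/q_n-1)_+^a,\qquad\sigma_n^2=2\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\mathrm{Corr}(U_{n,1},U_{n,1+h}).$$

**Theorem 1.** *Let $p>1$, and suppose that:*

- *condition $\mathcal S(r)$ holds;*
- *$\mathbb E\big(X_-^{2(p-1)}\big)<\infty$;*
- *$\mathcal H_1(\gamma)$ or $\mathcal C_2(\gamma,\rho,A)$ holds, with $\gamma<1/[2(p-1)]$;*
- *$\tau_n\uparrow1$ and $k_n\to\infty$;*
- *in the case of $\mathcal C_2(\gamma,\rho,A)$, $\sqrt{k_n}\,A(1/\theta_n)=O(1)$.*

*Then $0\le\sigma_n^2\le2K$ and*
$$\frac{Z_n}{\sqrt{1+\sigma_n^2}}\xrightarrow{d}\mathcal N\big(0,\gamma^2V(\gamma;p)\big).$$
*Consequently, $Z_n$ converges in distribution if and only if $\sigma_n^2$ has a limit $\sigma^2$, and (2) then holds. For independent observations, $\sigma_n^2=0$.*

The mixing condition is weaker than in [6]. So is the left-tail condition, since [6] requires a moment of order $(2+\delta)(p-1)$ for some $\delta>0$. The other assumptions are unchanged.

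The limit $\sigma^2$ exists as soon as the joint tails stabilize at each lag.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that*
$$\Lambda_h(u,v)=\lim_{x\to\infty}\frac{\mathbb P(X_1>xu,\,X_{1+h}>xv)}{\overline F(x)}$$
*exists for all $h\ge1$ and $u,v>1$. Then (2) holds with*
$$\sigma^2=\frac{2a^2}{m_{2a}}\sum_{h\ge1}\int_1^\infty\!\!\int_1^\infty(u-1)^{a-1}(v-1)^{a-1}\Lambda_h(u,v)\,du\,dv .$$

For $p=2$, this is the variance formula obtained under different mixing conditions in [8, Theorem 3.1]. Without some further assumption, however, (2) can fail.

**Proposition 3.** *Fix $p>1$, $0<\gamma<1/[2(p-1)]$ and any $\tau_n\uparrow1$ with $k_n\to\infty$. There is a positive, strictly stationary, 1-dependent sequence, with positive quadrant dependent pairs and a Fréchet marginal satisfying $\mathcal H_1(\gamma)$, for which $Z_n$ converges to $\mathcal N(0,\gamma^2V(\gamma;p))$ along one subsequence and to $\mathcal N(0,2\gamma^2V(\gamma;p))$ along another.*

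This sequence has $\phi(h)=0$ for $h\ge2$, so it meets every hypothesis of [6, Theorem 1]. Its tail dependence is switched on and off over successive ranges of thresholds. That such oscillation is possible for a bivariate copula is known; see, for instance, [14, Appendix A.2].

### 3.2. Extreme levels

For a level $\tau_n'$ beyond the range of the data, the Weissman-type estimator of [6] is
$$\widehat q^{\,W}_{\tau_n'}(p)=d_n^{\widehat\gamma_n}\,\widehat q_{\tau_n}(p),\qquad d_n=\frac{1-\tau_n}{1-\tau_n'},$$
where $\widehat\gamma_n$ estimates $\gamma$. We say that the left tail has index $\gamma_->0$ if $x\mapsto F(-x)$ is regularly varying with index $-1/\gamma_-$. We say that it is light, and set $\gamma_-=0$, if $x^sF(-x)\to0$ for all $s>0$. Up to constant factors, the bias terms of [6] are
$$R_+(x)=\begin{cases}x^{-1}\mathbb E(X\mathbb 1_{\{0<X<x\}}),&\gamma\le1,\\ \overline F(x),&\gamma>1,\end{cases}\qquad R_-(x)=\begin{cases}x^{-1}\mathbb E(X_-\mathbb 1_{\{X_-<x\}}),&\gamma_-\le1,\\ F(-x),&\gamma_->1.\end{cases}$$

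**Theorem 2.** *Let $p>1$, and suppose that:*

- *condition $\mathcal S(r)$ holds;*
- *$\mathcal C_2(\gamma,\rho,A)$ holds with $\gamma<1/[2(p-1)]$ and $\rho<0$;*
- *the left tail is light or has index $\gamma_-<1/[2(p-1)]$.*

*Suppose also that:*

- *$\tau_n,\tau_n'\uparrow1$, $k_n\to\infty$, $n(1-\tau_n')\to c<\infty$ and $\sqrt{k_n}/\log d_n\to\infty$;*
- *$\sqrt{k_n}(\widehat\gamma_n-\gamma)\xrightarrow{d}\zeta$;*
- *$\sqrt{k_n}\max\{\theta_n,\ |A(1/\theta_n)|,\ R_+(q_{\tau_n}(1)),\ R_-(q_{\tau_n}(1))\}=O(1)$.*

*Then*
$$\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\widehat q^{\,W}_{\tau_n'}(p)}{q_{\tau_n'}(p)}-1\right)\xrightarrow{d}\zeta .$$

The proof uses only the tightness of $Z_n$, which is why Proposition 3 does not affect this result.

## Appendix A: Proofs of the main results

We use the following textbook facts on regular variation; see [2, Chapters 1 and 3] and [9, Section 2.3 and Appendix B].

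**(F1)** If $f>0$ is regularly varying with index $-\beta$ and $\varepsilon>0$, Potter's bounds give $f(xu)/f(x)\le Cu^{-\beta+\varepsilon}$ for all $u\ge1/2$ and large $x$. By dominated convergence, for $0<s<\beta$ and $u_0\in\{1/2,1\}$,
$$\int_{u_0}^\infty|u-1|^{s-1}\frac{f(xu)}{f(x)}\,du\to\int_{u_0}^\infty|u-1|^{s-1}u^{-\beta}\,du<\infty .$$

**(F2)** Under $\mathcal C_2(\gamma,\rho,A)$, the function $|A|$ is regularly varying with index $\rho$, and the convergence in that condition is locally uniform in $\lambda>0$.

**(F3)** (Karamata; needed only for Theorem 2.) Let $W\ge0$ have a regularly varying survival function with index $-\beta<0$. Then $\mathbb E[(W/x)^s\mathbb 1_{\{W\ge x\}}]=O(\mathbb P(W>x))$ if $0<s<\beta$, and $\mathbb E[(W/x)\mathbb 1_{\{W<x\}}]=O(\mathbb P(W>x))$ if $\beta<1$.

Throughout, $w(u)=a|u-1|^{a-1}$ and $J(x)=\mathbb E(1-X/x)_+^a$.

**Proof of Proposition 1.** We have $M_s(x)=\int_1^\infty s(u-1)^{s-1}\overline F(xu)\,du$, so the first claim follows from (F1). For fixed $x$, the function (1) increases with $\tau$ and is positive when $\tau$ is close to $1$. Hence $q_\tau(p)\uparrow\infty$. Once $q_\tau(p)>0$, its defining equation reads
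$$\tau M_a(q_\tau(p))=(1-\tau)J(q_\tau(p)).\tag{A.1}$$
Since $J(x)\to1$ by dominated convergence, the last claim follows. ∎

**Proof of Proposition 2.** Put $\widetilde A=0$ under $\mathcal H_1(\gamma)$, and $\widetilde A=|A(1/\overline F)|$ under $\mathcal C_2(\gamma,\rho,A)$. In both cases $\widetilde A(q_n)=O(k_n^{-1/2})$, by Proposition 1 and (F2). Also,
$$\frac{L(\lambda x)}{L(x)}-1=o\big(|\lambda-1|+\widetilde A(x)\big)\qquad\text{as }(x,\lambda)\to(\infty,1).\tag{A.2}$$
Under $\mathcal H_1(\gamma)$, this holds because $xc'(x)/c(x)\to0$ and $\Delta(x)\to0$. Under $\mathcal C_2(\gamma,\rho,A)$, it holds because the locally uniform limit is continuous and vanishes at $\lambda=1$.

Let $g(y)=(1-\min(y,1/2))^a$, and let $w_n(u)$ equal $\theta_nw(u)$ for $u<1$ and $\tau_nw(u)$ for $u>1$. Then $\psi_n(y)=\int_{1/2}^\infty w_n(u)\mathbb 1_{\{y>u\}}\,du-\theta_ng(y)$. Taking expectations,
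$$\mathbb E\psi_n(X/x)=I_n(x)-\theta_nG(x),\qquad I_n(x)=\int_{1/2}^\infty w_n(u)\overline F(xu)\,du,\quad G(x)=\mathbb E\,g(X/x).$$
This expression vanishes at $x=q_n$. Subtracting $\lambda_n^{-\alpha}$ times its value there gives
$$\mathbb E\psi_n\Big(\frac X{\lambda_nq_n}\Big)=\big[I_n(\lambda_nq_n)-\lambda_n^{-\alpha}I_n(q_n)\big]-\theta_n\big[G(\lambda_nq_n)-\lambda_n^{-\alpha}G(q_n)\big].\tag{A.3}$$

Note that $\overline F(\lambda x)-\lambda^{-\alpha}\overline F(x)=\lambda^{-\alpha}\overline F(x)\,[L(\lambda x)/L(x)-1]$. By (A.2) and $w_n\le w$, the first bracket in (A.3) is at most, in absolute value,
$$o(1)\int_{1/2}^\infty w(u)\big[k_n^{-1/2}+\widetilde A(q_nu)\big]\overline F(q_nu)\,du=o\Big(\big[k_n^{-1/2}+\widetilde A(q_n)\big]\overline F(q_n)\Big)=o\big(\theta_nk_n^{-1/2}\big).$$
Here (F1) was applied to $\overline F$ and, in the second-order case, to $\widetilde A\,\overline F$, whose index is $-\alpha(1-\rho)<-a$.

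For the second bracket, the function $x\mapsto g(X/x)$ is locally Lipschitz. Its derivative with respect to $\log x$ is $ay(1-y)^{a-1}\mathbb 1_{\{y<1/2\}}$, where $y=X/x$. This tends to $0$ as $x\to\infty$. For $x\ge1$ it is bounded in absolute value by $a(1+X_-)^a$, because $|y|\le1-y$ when $y<1/2$. Dominated convergence gives $G(\lambda_nq_n)-G(q_n)=o(k_n^{-1/2})$, as well as $G(q_n)\to1$. The second bracket is therefore
$$(1-\lambda_n^{-\alpha})G(q_n)+o(k_n^{-1/2})=(\alpha t+o(1))\,k_n^{-1/2}.$$
Multiplying (A.3) by $n/\sqrt{k_n}=\sqrt{k_n}/\theta_n$ completes the proof. ∎

**Proof of Theorem 1.** Fix $t\in\mathbb R$, let $\lambda_n=1+t/\sqrt{k_n}$, and define
$$S_n(t)=\frac1{\sqrt{k_n}}\sum_{i=1}^n\psi_n\Big(\frac{X_i}{\lambda_nq_n}\Big),\qquad T_n=\frac1{\sqrt{k_n}}\sum_{i=1}^n(U_{n,i}-\mathbb EU_{n,i}).$$
The empirical version of (1) is strictly decreasing and vanishes at $\widehat q_{\tau_n}(p)$. Hence, for large $n$,
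$$\{Z_n\le t\}=\{S_n(t)\le0\}.\tag{A.4}$$

We first compare $S_n(t)$ with $T_n$. The inequality $(u-v)^2\le|u^2-v^2|$ holds for $u,v\ge0$, and $(X/x-1)_+$ is monotone in $x>0$. Therefore
$$\mathbb E\Big[\psi_n\Big(\frac{X_1}{\lambda_nq_n}\Big)-U_{n,1}\Big]^2\le2\big|M_{2a}(\lambda_nq_n)-M_{2a}(q_n)\big|+2\theta_n^2\,\mathbb E\Big|\frac X{\lambda_nq_n}-1\Big|^{2a}=o(\theta_n),$$
by Proposition 1 and $\mathbb E|X|^{2a}<\infty$. For any square-integrable $f(X)$, the definition of $r(h)$ gives $\mathrm{Var}\big(\sum_{i\le n}f(X_i)\big)\le(1+2K)\,n\,\mathbb Ef(X)^2$. Thus $\mathrm{Var}(S_n(t)-T_n)\to0$, and Proposition 2 yields
$$S_n(t)=T_n-t/\gamma+o_{\mathbb P}(1).\tag{A.5}$$

We next study $T_n$. Choose $\nu\in(2,3]$ with $\nu a<\alpha$. By Proposition 1,
$$\frac{\mathrm{Var}(U_{n,1})}{\theta_n}\to\frac{m_{2a}}{m_a}=V(\gamma;p),\qquad nk_n^{-\nu/2}\,\mathbb EU_{n,1}^\nu=O(k_n^{1-\nu/2})\to0 .$$
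So Lemma 1 in Appendix B applies to $T_n$, and $\mathrm{Var}(T_n)=(V(\gamma;p)+o(1))(1+\sigma_n^2)$. Since $U_{n,i}=\int_1^\infty w(u)\mathbb 1_{\{X_i>q_nu\}}\,du$, Fubini's theorem gives Hoeffding's formula
$$\mathrm{Cov}(U_{n,1},U_{n,1+h})=\int_1^\infty\!\!\int_1^\infty w(u)w(v)\big[\mathbb P(X_1>q_nu,X_{1+h}>q_nv)-\overline F(q_nu)\overline F(q_nv)\big]\,du\,dv .\tag{A.6}$$
Each correlation in $\sigma_n^2$ thus lies in $[0,r(h)]$, and $0\le\sigma_n^2\le2K$.

Along any subsequence on which $\sigma_n^2\to\sigma^2$, Lemma 1 and Lévy's continuity theorem give $T_n\xrightarrow{d}\mathcal N(0,V(\gamma;p)(1+\sigma^2))$. By (A.4) and (A.5), $\mathbb P(Z_n\le t)=\mathbb P(\gamma T_n+o_{\mathbb P}(1)\le t)$ for every $t$, so (2) holds along that subsequence. Since $\sigma_n^2$ is bounded, every subsequence contains one of this kind, which proves the normalized limit. Different values of $\sigma^2$ give different laws, which proves the equivalence. ∎

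**Proof of Corollary 1.** Divide (A.6) by $\mathrm{Var}(U_{n,1})\sim m_{2a}\overline F(q_n)$. The bracket divided by $\overline F(q_n)$ tends to $\Lambda_h(u,v)$. By the Cauchy–Schwarz inequality and (F1), it is at most $C(uv)^{-(\alpha-\varepsilon)/2}$, where we choose $\varepsilon<\alpha-2a$. Dominated convergence gives the limit of each correlation. The bound $r(h)$ then allows passage to the limit in the sum over $h$. ∎

**Proof of Proposition 3.** Take $F(x)=\exp(-x^{-\alpha})$ for $x>0$. It satisfies $\mathcal H_1(\gamma)$ with $\Delta=0$ and $c(x)=x^\alpha(1-e^{-x^{-\alpha}})$. The sequence $q_n\to\infty$ depends only on $F$, $p$ and $(\tau_n)$. Choose $n_1<n_2<\cdots$ so that $b_j=q_{n_j}$ is positive and increasing, with $b_{j+1}/b_j\to\infty$. Put
$$D=\bigcup_{j\text{ even}}(b_j,b_{j+1}],\qquad N(x)=\int_x^\infty\mathbb 1_D(y)\,\alpha y^{-\alpha-1}\,dy .$$
Both $e^{-N(x)/2}$ and $e^{N(x)-x^{-\alpha}}$ are distribution functions on $[0,\infty)$. Let $(\xi_i)$ and $(\xi_i')$ be independent i.i.d. sequences with these respective laws, and set
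$$X_i=\max(\xi_i,\xi_{i+1},\xi_i').$$
This sequence is strictly stationary and 1-dependent, with marginal $F$. For $x,y>0$,
$$\mathbb P(X_1\le x,X_2\le y)=F(x)F(y)\,e^{N(\max(x,y))/2}\ge F(x)F(y),$$
so all its pairs are positive quadrant dependent.

For $h=1$, the bracket in (A.6) equals $F(q_nu)F(q_nv)\big(e^{N(q_n\max(u,v))/2}-1\big)$. Take $n=n_j$ and multiply by $b_j^\alpha$. The result is at most $C\max(u,v)^{-\alpha}$. As $b_{j+1}/b_j\to\infty$, it tends to $\frac12\max(u,v)^{-\alpha}$ along even $j$ and to $0$ along odd $j$. Moreover,
$$\int_1^\infty\!\!\int_1^\infty w(u)w(v)\max(u,v)^{-\alpha}\,du\,dv=m_{2a}\qquad\text{and}\qquad b_j^\alpha\,\mathrm{Var}(U_{n_j,1})\to m_{2a}.$$
By dominated convergence, the lag-one correlation tends to $1/2$ along even $j$ and to $0$ along odd $j$. All other correlations vanish, so $\sigma_{n_j}^2$ tends to $1$ and to $0$ respectively. Theorem 1 gives the result. ∎

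**Proof of Theorem 2.** Write $q_n'=q_{\tau_n'}(p)$. Then $d_n\to\infty$, $q_n'\ge q_n$ eventually, and
$$\log\frac{\widehat q^{\,W}_{\tau_n'}(p)}{q_n'}=(\widehat\gamma_n-\gamma)\log d_n+\log\frac{\widehat q_{\tau_n}(p)}{q_n}+\gamma\log\frac{(1-\tau_n)\,q_n^\alpha}{(1-\tau_n')\,(q_n')^\alpha}.$$
Theorem 1 applies, so the second term is $O_{\mathbb P}(k_n^{-1/2})$. It suffices to show that the third is $O(k_n^{-1/2})$. Indeed, the left side multiplied by $\sqrt{k_n}/\log d_n$ then converges in distribution to $\zeta$, and $\sqrt{k_n}/\log d_n\to\infty$ allows us to exponentiate.

By (A.1), with $q=q_\tau(p)$,
$$(1-\tau)\,q^\alpha=\frac\tau{J(q)}\int_1^\infty w(u)u^{-\alpha}L(qu)\,du .$$
Since $1-\tau_n'\le\theta_n=O(k_n^{-1/2})$ eventually, we only need
$$\sup_{x\ge q_n}\Big|\log\frac{L(x)}{L(q_n)}\Big|=O(k_n^{-1/2})\qquad\text{and}\qquad\sup_{x\ge q_n}|J(x)-1|=O(k_n^{-1/2}).\tag{A.7}$$

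By (F2), $|\log(L(\lambda x)/L(x))|\le C\widetilde A(x)$ for $\lambda\in[1,2]$ and large $x$. The first supremum is therefore at most $C\sum_{j\ge0}\widetilde A(2^jq_n)$. As $\widetilde A$ has negative index, Potter's bounds show that this is $O(\widetilde A(q_n))=O(k_n^{-1/2})$.

For the second supremum, let $\omega(y)=|(1-y)_+^a-1|$. The quantity $\omega(X/x)$ is nonincreasing in $x>0$, so that supremum is at most $\mathbb E\omega(X/q_n)$. We have $\omega(2y)\le C\omega(y)$ for all $y$. Also, $q_n$ and $q_{\tau_n}(1)$ are of the same order, by Proposition 1 and regular variation. Given the bias condition and $\overline F(q_{\tau_n}(1))=\theta_n$, it is thus enough to prove that
$$\mathbb E\omega(X/x)=O\big(\overline F(x)+R_+(x)+R_-(x)\big)\qquad\text{as }x\to\infty .$$
From the definition of $\omega$,
$$\mathbb E\omega(X/x)\le C\Big(\overline F(x)+x^{-1}\mathbb E\big(|X|\mathbb 1_{\{|X|<x\}}\big)+\mathbb E\big[(X_-/x)^a\mathbb 1_{\{X_-\ge x\}}\big]\Big).$$
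The middle term is $O(R_+(x)+R_-(x))$, by definition or by (F3). If the left tail is light, the last term is $o(1/x)$, and $1/x=O(R_+(x))$. Otherwise the last term is $O(F(-x))$ by (F3). This is $O(R_-(x))$ by definition when $\gamma_->1$. When $\gamma_-\le1$, the same bound holds because $F(-x)=O(F(-x/2)-F(-x))$ and $F(-x/2)-F(-x)\le2R_-(x)$. This proves (A.7). ∎

## Appendix B: An auxiliary result

**Lemma 1.** *Let $(X_j)$ be strictly stationary with $\sum_hr(h)<\infty$. Let $Y_{n,j}=f_n(X_j)$ be real and centred, with $n\mathbb EY_{n,1}^2=O(1)$ and $n\mathbb E|Y_{n,1}|^\nu\to0$ for some $\nu\in(2,3]$. Then $T_n=\sum_{j\le n}Y_{n,j}$ satisfies, for every $u\in\mathbb R$,*
$$\mathbb Ee^{\mathrm iuT_n}-e^{-u^2\mathrm{Var}(T_n)/2}\to0 .$$

**Proof.** Absorb $u$ into $f_n$ and drop the index $n$. Write $s^2=\mathbb EY_1^2$, $P_m=Y_1+\dots+Y_m$, and
$$\delta_m=\big|\mathbb Ee^{\mathrm iP_m}-e^{-\mathrm{Var}(P_m)/2}\big|,\qquad K_l=\sum_{h\ge1}\min(h,l)\,r(h).$$
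For $W$ and $W'$ as in the definition of $r(h)$, we have
$$|\mathbb EWW'-\mathbb EW\,\mathbb EW'|\le r(h)\|W\|_2\|W'\|_2 .$$
This remains true for complex variables. To see it, apply the equivalent bound $\|\mathbb E(W'\mid X_1,\dots,X_j)-\mathbb EW'\|_2\le r(h)\|W'\|_2$ to real and imaginary parts, and use the Cauchy–Schwarz inequality.

Let $P=P_l$ and $Q=P_{l+m}-P_l$. Telescope the first exponential from the left and the second from the right:
$$e^{\mathrm iP}-1=\sum_{j=1}^l(e^{\mathrm iY_j}-1)\,e^{\mathrm iP_{j-1}},\qquad e^{\mathrm iQ}-1=\sum_{j'=l+1}^{l+m}(e^{\mathrm iY_{j'}}-1)\,e^{\mathrm i(P_{l+m}-P_{j'})}.$$
Each summand has $L^2$ norm at most $s$. The one indexed by $j$ depends only on $X_1,\dots,X_j$, and the one indexed by $j'$ only on $X_{j'},X_{j'+1},\dots$. At most $\min(h,l)$ pairs have $j'-j=h$. Hence
$$\big|\mathbb Ee^{\mathrm i(P+Q)}-\mathbb Ee^{\mathrm iP}\,\mathbb Ee^{\mathrm iQ}\big|\le s^2K_l,\qquad\text{and likewise}\qquad|\mathrm{Cov}(P,Q)|\le s^2K_l .$$
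The variable $Q$ has the law of $P_m$, all characteristic functions have modulus at most $1$, and $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. It follows that
$$\delta_{l+m}\le\delta_l+\delta_m+2s^2K_l .$$
Iterating this inequality gives
$$\delta_n\le\frac nl\big(\delta_l+2s^2K_l\big)+\max_{0\le m<l}\delta_m .$$
For fixed $m$, Taylor's formula gives $\delta_m\le\mathbb E|P_m|^\nu+\mathrm{Var}(P_m)^2=o(1/n)$. Since $ns^2=O(1)$, we obtain $\limsup_n\delta_n\le CK_l/l$ for every $l$, with $C$ independent of $l$. Finally, $K_l/l=\sum_h\min(h/l,1)\,r(h)\to0$ as $l\to\infty$, by dominated convergence. ∎

## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. New York: Wiley. (General reference for weak convergence.)

[2] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge: Cambridge Univ. Press.

[3] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

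[4] Bradley, R.C. and Jurek, Z.J. (2014). On a central limit theorem for shrunken weakly dependent random variables. arXiv:1410.0214.

[5] Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* **29** 107–115.

[6] Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk measures: From $L^1$ to $L^p$ optimization. *Bernoulli* **25** 264–309.

[7] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *Ann. Statist.* **51** 2040–2066.

[8] Davison, A.C., Padoan, S.A. and Stupfler, G. (2021). Tail risk inference via expectiles in heavy-tailed time series. arXiv:2004.04078.

[9] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. New York: Springer.

[10] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme $L^p$-quantile kernel regression. In *Advances in Contemporary Statistics and Econometrics*. Cham: Springer.

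[11] Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[12] Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** 349–382.

[13] Jones, M.C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* **20** 149–153.

[14] Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

[15] Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** 119–128.

[16] Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Stat.* **1** 35–61.

[17] Utev, S.A. (1990). On the central limit theorem for $\varphi$-mixing arrays of random variables. *Theory Probab. Appl.* **35** 131–139.
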